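\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.08in]{geometry}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\e{\mathbf{e}}
\newcommand\1{\mathbf{1}}
\newcommand\id{\mathrm{Id}}
\newcommand\hyp{\Lambda}
\newcommand\M{\mathcal{M}}
\newcommand\D{\mathcal{D}}
\newcommand\FK{\mathcal{E}}
\newcommand\HH{\mathcal{H}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title[On determinantal representations of higher polars]{On determinantal
representations of the higher polars of polyhedral cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{hyperbolic polynomials, derivative cones, elementary symmetric
functions, determinantal representations, uniform matroids, Fomin--Kirillov
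algebras}
\subjclass[2020]{90C22, 14P99, 05B35, 46L10}

\begin{document}

\begin{abstract}
    The first polar of a product of linear forms is the determinant of a
    definite symmetric pencil. For higher polars this fails, because most
    uniform matroids have no unimodular realization. We show that the
    obstruction disappears once numbers are replaced by operators: every
    uniform matroid is unimodular over a finite von Neumann algebra.    Consequently every polar, and in particular every elementary symmetric
    function, is the determinant of a definite operator pencil with no
    extraneous factor, and is a limit of roots of determinants of real
    symmetric pencils. If an associated tree is a Dynkin diagram, then a power
    of the polar is an ordinary determinant. In contrast, outside the extreme
    degrees, almost no multiaffine hyperbolic form near an elementary symmetric
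    function has even an operator representation.
\end{abstract}

\maketitle

\section{Introduction}

Let $p(\x)$ be a real form of degree $k$ on $\R^n$ and let $p(\e)>0$. One calls
$p$ \emph{hyperbolic} with respect to $\e$ if, for each $\x\in\R^n$, the roots
$\lambda_1(\x),\dots,\lambda_k(\x)$ of
\[
    \lambda \ \mapsto \ p(\x-\lambda\e)
\]
are real. These roots are the \emph{eigenvalues} of $\x$. The points with
nonnegative eigenvalues form the \emph{hyperbolicity cone} $\hyp_{p,\e}$, which
is convex~\cite{garding}. The model case is that of a \emph{definite
determinantal representation}
\[
    p(\x) \ = \ \det A(\x), \qquad A(\x) \ = \ x_1A_1+\cdots+x_nA_n,
\]
with symmetric matrices $A_i$ and $A(\e)\succ0$.

Every ternary hyperbolic form has such a representation~\cite{hv}. In more
variables one has to ask for less. One may ask that a \emph{power} of $p$ be
determinantal, so that the pencil has the eigenvalues of $p$ and no others. Or
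one may ask only that the cone be spectrahedral, which allows extraneous factors
in the determinant. Both requests can fail, the first by work of
Br\"and\'en~\cite{branden11} and the second by a recent preprint~\cite{openai}.

The basic test case comes from polyhedra. Let $P=\{\x:\ell_j(\x)\ge0 \text{ for }
j\in[d]\}$ and scale the linear forms so that $\ell_j(\e)=1$ at an interior
point $\e$. Differentiating their product $i$ times in direction $\e$ gives the
\emph{$i$-th polar}
\begin{equation}\label{eqn:polar}
    q(\x) \ = \ R^i_\e(\ell_1\cdots\ell_d)(\x)
    \ = \ i!\,E_k(\ell_1(\x),\dots,\ell_d(\x)), \qquad k=d-i\ge1,
\end{equation}
where $E_k$ is the elementary symmetric function of degree $k$. Its
hyperbolicity cone is the $i$-th \emph{derivative cone} of $P$~\cite{renegar}.
Sanyal~\cite{sanyal}, building on Choe, Oxley, Sokal and Wagner~\cite{choe},
showed that first polars are determinantal and that $E_k(x_1,\dots,x_d)$ is not
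when $2\le k\le d-2$. The reason is that the uniform matroid $U_{k,d}$ then has
no unimodular realization. He conjectured that the cones are spectrahedral
nevertheless. This was proved by Br\"and\'en~\cite{branden14} and extended to
polars of determinants by Saunderson~\cite{saunderson} and Kummer~\cite{kummer}.

These three constructions all introduce extraneous factors, and it is natural to
ask whether the factors can be avoided. For $k=2$ they can, by a theorem of
Netzer and Thom on quadrics~\cite{nt12}, and the case $k=d-2$ is dual to this
one. For general $k$ the known obstructions to determinantal powers are silent:
the polymatroid of $E_k$ is realizable (cf.~\cite{branden11}), and its Wronskians
are sums of squares~\cite{gw,kummer} (cf.~\cite{kpv}). But we know of no earlier
construction. In this note we give one for all $k$ and $d$, at the price of
letting the exponent tend to infinity.

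By a \emph{tracial algebra} we mean a von Neumann algebra $\M$ with a faithful
normal tracial state $\tau$. A \emph{tracial determinantal representation} of
$p$ is a pencil $A(\x)$ with self-adjoint coefficients in a tracial algebra such
that
\begin{equation}\label{eqn:tracial}
    \tau\bigl(A(\x)^r\bigr) \ = \
    \frac{\lambda_1(\x)^r+\cdots+\lambda_k(\x)^r}{k}
    \qquad\text{for all } \x\in\R^n \text{ and } r\ge0.
\end{equation}
The spectrum of $A(\x)$ is then exactly the set of eigenvalues of $\x$. Hence
$A(\e)=1$ and $\hyp_{p,\e}=\{\x:A(\x)\succeq0\}$, and the Fuglede--Kadison
determinant of $A(\x)$ is $|p(\x)/p(\e)|^{1/k}$. For matrices of order $km$ with
the normalized trace, \eqref{eqn:tracial} says precisely that $A(\e)=\id$ and
$\det A(\x)=(p(\x)/p(\e))^m$. Our main result is the following.

\begin{thm}\label{thm:main1}
    Every polar $q$ as in \eqref{eqn:polar} has a tracial determinantal
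    representation. Moreover, there are real symmetric pencils $A_N(\x)$ of order
    $km_N$ with $A_N(\e)=\id$ such that, for every $\x\in\R^n$, the eigenvalue
    distribution of $A_N(\x)$ converges to the uniform distribution on
    $\lambda_1(\x),\dots,\lambda_k(\x)$. On the interior of $P$,
    \[
        \frac{q(\x)}{q(\e)} \ = \ \lim_{N\to\infty}\bigl(\det A_N(\x)\bigr)^{1/m_N}.
    \]
\end{thm}

Thus every non-strict inequality between continuous functions of eigenvalue
distributions that holds for symmetric pencils of all orders also holds for the
polars of $P$, however many points it involves. The theorem also shows that the
generalized Clifford algebra of $E_k$ has a nonzero $*$-representation, so that
$E_k$ meets the criterion of Netzer and Thom~\cite{nt14}. Finally, as
in~\cite{npt}, equation \eqref{eqn:tracial} exhibits the Hermite matrix of $E_k$
as a Gram matrix of polynomial vectors. By the Binet--Cauchy formula, the
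discriminant of every derivative of $\prod_j(t-x_j)$ is therefore a sum of
squares in the roots $x_j$. For the first derivative this is due to Sanyal,
Sturmfels and Vinzant~\cite{ssv}.

The operators that we use are indexed by the edges of a tree with three arms, of
lengths $1$, $k-1$ and $d-k-1$. When this tree is a Dynkin diagram, no limit is
needed.

\begin{thm}\label{thm:main2}
    If $(k-2)(d-k-2)<4$, then a power of $q$ has a definite determinantal
    representation by real symmetric matrices.
\end{thm}

Beyond the cases mentioned above, this covers $(k,d)=(3,6)$, $(3,7)$, $(4,7)$,
$(3,8)$ and $(5,8)$, which belong to the exceptional diagrams. In particular it
covers all polars of cones with at most seven facets. We have not been able to
decide whether finite matrices suffice outside the range of
Theorem~\ref{thm:main2}. The first exceptional case can be written down by hand.

\begin{example}
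    Let $\omega=\frac12(1+\mathbf{i}+\mathbf{j}+\mathbf{k})$ and consider the
    quaternionic matrix
    \[
        L \ = \
        \begin{bmatrix}
            1&0&0&1&1&1\\
            0&1&0&1&\omega&\omega-\mathbf{i}\\
            0&0&1&1&\omega-\mathbf{j}&\omega
        \end{bmatrix}.
    \]
    Gaussian elimination on any three of its columns produces only pivots of
    norm one. Replace each quaternion by the real $4\times4$ matrix of left
    multiplication. By Proposition~\ref{prop:kirchhoff} below, the symmetric
    pencil $L\,\mathrm{diag}(\x)L^T$ of order $12$ has determinant
    $E_3(x_1,\dots,x_6)^4$. \hfill$\diamond$
\end{example}

One might suspect that operators are flexible enough to represent any form that
passes the usual tests. This is not so. Recall that the \emph{Rayleigh
differences} of a multiaffine form $p$ are $\partial_ip\,\partial_jp-
p\,\partial_i\partial_jp$ for $i\ne j$.

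\begin{thm}\label{thm:main3}
    Let $3\le k\le d-3$. Every multiaffine form of degree $k$ sufficiently close
    to $E_k(x_1,\dots,x_d)$ is hyperbolic with respect to $\1$, has polymatroid
    $U_{k,d}$, and has Rayleigh differences that are sums of squares. Those among
    them that have a tracial determinantal representation lie in a proper
    algebraic subset.
\end{thm}

In particular, there are hyperbolic cubics in six variables no power of which
has a definite determinantal representation.

The proof of Theorem~\ref{thm:main1} follows the plan of~\cite{sanyal} and
constructs a unimodular realization of $U_{k,d}$. Such realizations were studied
over the complex numbers in~\cite{choe} and over the quaternions by Pendavingh
and van Zwam~\cite{pvz}. Ours come from the quadratic algebra that Fomin and
Kirillov~\cite{fk} introduced for Schubert calculus, deformed so that the
generators square to one; see~\cite{hve} for such deformations. From this theory
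we borrow the cyclic relations~\cite{fk}, the coproduct~\cite{fp,ms} and a
finiteness theorem of Blasiak, Liu and M\'esz\'aros~\cite{blm}. Our averaging of
tensor factors is in the spirit of noncommutative central limit
theorems~\cite{speicher}. The link with uniform matroids, and the use of
averaging to solve the deformed relations by self-adjoint operators, appear to
be new.

\section{Proofs via operator realizations of uniform matroids}

By \eqref{eqn:polar}, it is enough to prove Theorems~\ref{thm:main1}
and~\ref{thm:main2} for $E_k(x_1,\dots,x_d)$ and $\e=\1$, and then to substitute
the forms $\ell_j$ for the variables. For $k\in\{1,d-1,d\}$ the form $E_k$ is
itself determinantal~\cite{sanyal}, so we assume $2\le k\le d-2$. We write
$\x^T=\prod_{i\in T}x_i$ for $T\subseteq[d]$ and $X=\mathrm{diag}(x_1,\dots,x_d)$.

Let $\M$ be a tracial algebra. A \emph{unimodular realization} of $U_{k,d}$ over
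$\M$ is a left submodule $V\subseteq\M^d$ together with row vectors $w_T\in V$,
one for each $(k-1)$-subset $T\subset[d]$, such that
\begin{enumerate}
    \item[(U1)] the entry $w_T(i)$ is zero for $i\in T$ and unitary for
        $i\notin T$;
    \item[(U2)] for every $k$-subset $B$, the vectors $w_{B\setminus i}$ with
        $i\in B$ generate $V$.
\end{enumerate}
With real numbers in place of $\M$, this is the row space of a matrix whose
maximal minors are all $\pm1$. Comparing the coordinates in $B$ shows that
\begin{equation}\label{eqn:expand}
    v \ = \ \sum_{i\in B}v(i)\,w_{B\setminus i}(i)^*\,w_{B\setminus i}
    \qquad\text{for all } v\in V.
\end{equation}
Let $L$ be the $k\times d$ matrix with rows $w_{B\setminus i}(i)^*w_{B\setminus i}$
for $B=[k]$. It has the form $L=(\id,L')$, so $G=LL^*\succeq\id$. The
Binet--Cauchy formula is not available over $\M$. We replace it by an operator
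version of Kirchhoff's formula for currents, cf.~\cite{maurer}.

\begin{prop}\label{prop:kirchhoff}
    The pencil $A(\x)=G^{-1/2}LXL^*G^{-1/2}$ over $\M^{k\times k}$ is a tracial
    determinantal representation of $E_k$.
\end{prop}

\begin{proof}
    Multiply \eqref{eqn:expand} by $\x^B$ and sum over all $B$. Collecting terms
    according to $T=B\setminus i$ gives
    \[
        E_k(\x)\,v \ = \ \sum_T\x^T\,(vXw_T^*)\,w_T.
    \]
    We have $w_T=m_TL$, where $m_T$ consists of the first $k$ entries of $w_T$.
    Apply the identity to the rows of $L$ and keep the first $k$ columns. This
    yields
    \[
        LXL^*\cdot C(\x) \ = \ E_k(\x)\,\id,
        \qquad\text{where}\quad C(\x) \ = \ \sum_T\x^T\,m_T^*m_T .
    \]
    Both factors are self-adjoint, so $C(\x)/E_k(\x)$ is the inverse of $LXL^*$
    whenever $E_k(\x)\ne0$. If $L_i$ is the $i$-th column of $L$, then
    $m_TL_i=w_T(i)$, and (U1) gives
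    \[
        L_i^*\,C(\x)\,L_i \ = \ \sum_{T\not\ni i}\x^T \ = \ \partial_iE_k(\x).
    \]
    Let $\tau_k$ be the normalized trace on $\M^{k\times k}$, and put
    $\y=\lambda\1-\x$ for large real $\lambda$. Since $G=\sum_iL_iL_i^*$,
    \[
        \tau_k\bigl((\lambda-A(\x))^{-1}\bigr)
        \ = \ \frac{\tau_k(C(\y)G)}{E_k(\y)}
        \ = \ \frac1k\sum_{i=1}^d\frac{\partial_iE_k(\y)}{E_k(\y)}
        \ = \ \frac1k\sum_{j=1}^k\frac1{\lambda-\lambda_j(\x)}.
    \]
    Expanding in powers of $1/\lambda$ proves \eqref{eqn:tracial}.
\end{proof}

A unimodular realization has to satisfy one condition for each basis of
$U_{k,d}$. Symmetry reduces these conditions to a short list. Write
$s_j=(j\ j{+}1)$ for the adjacent transpositions, and let $S_{d-1}\subset S_d$ be
the stabilizer of $d$. Permutations are composed from right to left.

\begin{prop}\label{prop:tree}
    Let $\sigma_1,\dots,\sigma_{d-2},u\in\M$ be self-adjoint unitaries. Suppose
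    that $s_j\mapsto\sigma_j$ defines a representation $\sigma$ of $S_{d-1}$,
    that $u$ commutes with $\sigma_j$ for $j\ne k-1,k$, and that
    $a=\sigma_{k-1}$ and $b=\sigma_k$ satisfy
    \begin{equation}\label{eqn:tree}
        ubu \ = \ bub, \qquad uau \ = \ -aua, \qquad buab \ = \ abua+uabu.
    \end{equation}
    Then $U_{k,d}$ has a unimodular realization over $\M$ in which the nonzero
    entries of the $w_T$ are words in $\sigma_1,\dots,\sigma_{d-2},u$. The words
    depend only on $k$ and $d$.
\end{prop}

\begin{proof}
    Consider the functions $f:S_d\to\M$ with $f(gh)=f(g)\sigma(h)$ for all
    $h\in S_{d-1}$. We identify them with $\M^d$ by evaluating at fixed
    permutations $g_1,\dots,g_d$ with $g_i(d)=i$.

    Let $Y\subset S_d$ be the stabilizer of the set $T_0=[k-1]$. It is a Coxeter
    group on the generators $t=(k\ d)$ and $s_j$ with $j\le d-2$, $j\ne k-1$. The
    only one of these that does not commute with $t$ is $s_k$. By the first
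    relation in \eqref{eqn:tree}, the assignment $s_j\mapsto\sigma_j$,
    $t\mapsto u$ defines a representation $\rho$ of $Y$. It agrees with $\sigma$
    on $Y\cap S_{d-1}$. We may therefore define
    \[
        f(yh) \ = \ \rho(y)\sigma(h) \qquad\text{for } y\in Y,\ h\in S_{d-1},
    \]
    and $f(g)=0$ for all other $g$, that is, for those with $g(d)\in T_0$.

    For each $T$ choose $\gamma\in S_d$ with $\gamma T_0=T$ and let $w_T$ be the
    function $g\mapsto f(\gamma^{-1}g)$. It satisfies (U1). A different choice of
    $\gamma$ multiplies $w_T$ on the left by a unitary, so $\M w_T$ depends only
    on $T$. Let $V$ be the sum of the $\M w_T$.

    Put $s=s_{k-1}$ and $s'=s_k$. We claim that
    \begin{equation}\label{eqn:three}
        f(g) \ = \ a\,f(sg)+ua\,f(stg) \qquad\text{for all } g\in S_d.
    \end{equation}
    It suffices to check one $g$ for each value of $g(d)$. If $g(d)\le k-2$, all
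    three terms vanish. Using $stst=ts$, $ss't=s't\cdot s'ss'$ and $ts't=s'ts'$,
    we find the following values.
    \[
        \begin{array}{c|c|ccc}
            g(d) & g & f(g) & f(sg) & f(stg)\\ \hline
            d   & 1   & 1  & a      & 0\\
            k   & t   & u  & 0      & a\\
            k-1 & st  & 0  & u      & ua\\
            k+1 & s't & bu & bubab  & buba
        \end{array}
    \]
    The first two rows satisfy \eqref{eqn:three} because $a^2=1$. The third does
    by the second relation in \eqref{eqn:tree}. For the last row, multiply
    \eqref{eqn:three} on the right by $ab$ and use $babab=a$; the result is the
    third relation in \eqref{eqn:tree}. The remaining values of $g(d)$ are
    attained by $g=hs't$ with $h$ a permutation of $\{k+1,\dots,d-1\}$. Such an
    $h$ lies in $Y$ and commutes with $s$ and $t$, and $\rho(h)$ commutes with $a$
    and $u$. So these cases follow from the last row, and \eqref{eqn:three} holds.

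    Translating \eqref{eqn:three} by $S_d$ shows that
    \[
        w_{S\cup l} \ \in \ \M w_{S\cup i}+\M w_{S\cup j}
    \]
    for every $(k-2)$-set $S$ and all distinct $i,j,l\notin S$. Now let $B$ be a
    $k$-set and $T\not\subset B$. Choose $l\in T\setminus B$ and distinct
    $i,j\in B\setminus T$, and take $S=T\setminus l$. Both $S\cup i$ and
    $S\cup j$ have fewer elements outside $B$ than $T$ has. Thus (U2) follows by
    induction on $|T\setminus B|$.
\end{proof}

It remains to solve \eqref{eqn:tree}. These relations have degrees three and
four, but they follow from quadratic relations among more generators. Call a
family $(\xi_{ij})$, indexed by the ordered pairs of distinct elements of $[d]$,
\emph{admissible} if
\begin{equation}\label{eqn:fk}
    \xi_{ji}=-\xi_{ij}, \qquad \xi_{ij}\xi_{hl}=\xi_{hl}\xi_{ij}, \qquad
    \xi_{hi}\xi_{ij}+\xi_{ij}\xi_{jh}+\xi_{jh}\xi_{hi}=0
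\end{equation}
for distinct $h,i,j,l$. Adding the relations $\xi_{ij}^2=0$ defines the
Fomin--Kirillov algebra. We need $\xi_{ij}^2=1$ instead.

\begin{lem}\label{lem:star}
    If $(\xi_{ij})$ is an admissible family of self-adjoint unitaries in $\M$,
    then $\sigma_j=\xi_{j,j+1}$ and $u=\xi_{d,k}$ satisfy the hypotheses of
    Proposition~\ref{prop:tree}.
\end{lem}

\begin{proof}
    Fix $h$ and put $y_i=\xi_{hi}$. The last relation in \eqref{eqn:fk} reads
    $y_jy_i=y_iz-zy_j$ with $z=\xi_{ij}$. Hence $y_i(y_jy_i)=z-y_izy_j$ and
    $(y_jy_i)y_j=y_izy_j-z$, so that
    \begin{equation}\label{eqn:braid}
        y_iy_jy_i+y_jy_iy_j \ = \ 0.
    \end{equation}
    For a further index $l$, the element $y_l$ commutes with $z$. Therefore
    \begin{align*}
        y_iy_l(y_jy_i) \ &= \ y_iy_ly_i\,z-y_izy_ly_j,\\
        y_l(y_jy_i)y_l \ &= \ y_ly_iy_l\,z-z\,y_ly_jy_l,\\
        (y_jy_i)y_ly_j \ &= \ y_izy_ly_j-z\,y_jy_ly_j.
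    \end{align*}
    By \eqref{eqn:braid} these three elements sum to zero.

    The required commutation relations are part of \eqref{eqn:fk}. The braid
    relation between $\sigma_{h-1}=-y_{h-1}$ and $\sigma_h=y_{h+1}$ is
    \eqref{eqn:braid}. Finally take $h=k$ and $(i,l,j)=(k-1,k+1,d)$, so that
    $(y_i,y_l,y_j)=(-a,b,-u)$. Then \eqref{eqn:braid} gives the first two
    relations in \eqref{eqn:tree}, and the vanishing sum is $-abua+buab-uabu=0$.
\end{proof}

Admissible families can be added, and their squares then add as well. This is
the coproduct of~\cite{fp,ms}.

\begin{lem}\label{lem:sum}
    Let $(\xi_{ij})$ be admissible in an algebra that also contains a
    representation of $S_d$ with $g\,\xi_{ij}\,g^{-1}=\xi_{g(i)g(j)}$. Let
    $(\eta_{ij})$ be admissible in a second algebra. Then
    \[
        \zeta_{ij} \ = \ \xi_{ij}\otimes1+(i\,j)\otimes\eta_{ij}
    \]
    is admissible, and $\zeta_{ij}^2=\xi_{ij}^2\otimes1+1\otimes\eta_{ij}^2$.
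\end{lem}

\begin{proof}
    The transposition $(i\,j)$ anticommutes with $\xi_{ij}$ and commutes with
    $\xi_{hl}$ and $(h\,l)$. This gives everything except the last relation in
    \eqref{eqn:fk}. In that relation the terms without $\eta$ cancel. So do the
    terms with two factors $\eta$, because
    $(h\,i)(i\,j)=(i\,j)(j\,h)=(j\,h)(h\,i)$. The coefficient of $\eta_{hi}$ is
    \[
        (h\,i)\,\xi_{ij}+\xi_{jh}\,(h\,i) \ = \ (\xi_{hj}+\xi_{jh})\,(h\,i)
        \ = \ 0,
    \]
    and the other two coefficients vanish by cyclic symmetry.
\end{proof}

We now add many copies of a very simple admissible family. By the law of large
numbers, the squares become constant.

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
    Let $W$ be the real vector space with an orthonormal basis indexed by the
    ordered pairs of distinct elements of $[d]$. The group $S_d$ permutes this
    basis. Let $D_{ij}$ be the diagonal matrix with entry $1$ at $(i,j)$, entry
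    $-1$ at $(j,i)$, and zeros elsewhere. Matrices belonging to different
    unordered pairs have product zero, so $(D_{ij})$ is admissible. Also
    $gD_{ij}g^{-1}=D_{g(i)g(j)}$. Put $\nu=\binom d2$ and
    \[
        Z^{(N)}_{ij} \ = \ \sqrt{\frac{\nu}{N}}\ \sum_{r=1}^N\
        (i\,j)^{\otimes(r-1)}\otimes D_{ij}\otimes\id^{\otimes(N-r)}.
    \]
    These are real symmetric matrices of order $m_N=(2\nu)^N$, acting on
    $W^{\otimes N}$. By Lemma~\ref{lem:sum} and induction on $N$, they form an
    admissible family and their squares are diagonal. The entry of
    $(Z^{(N)}_{ij})^2$ at a sequence of $N$ ordered pairs is $\nu/N$ times the
    number of its terms that equal $(i,j)$ or $(j,i)$. For a uniformly random
    sequence this number is binomial with parameters $N$ and $1/\nu$. Hence
    \begin{equation}\label{eqn:lln}
        \bigl\|Z^{(N)}_{ij}\bigr\|^2 \ \le \ \nu
        \qquad\text{and}\qquad
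        \frac1{m_N}\operatorname{tr}\Bigl[\bigl((Z^{(N)}_{ij})^2-\id\bigr)^2\Bigr]
        \ = \ \frac{\nu-1}{N}.
    \end{equation}

    Fix a free ultrafilter on the positive integers and let $\M$ be the tracial
    ultraproduct of the algebras $\C^{m_N\times m_N}$. Its elements are
    norm-bounded sequences of matrices, modulo those whose normalized
    Hilbert--Schmidt norm tends to zero along the ultrafilter. The limit of the
    normalized traces makes $\M$ a tracial algebra. By \eqref{eqn:lln}, the
    sequences $(Z^{(N)}_{ij})_N$ define an admissible family of self-adjoint
    unitaries in $\M$. Lemma~\ref{lem:star} and Propositions~\ref{prop:tree}
    and~\ref{prop:kirchhoff} now give a tracial determinantal representation
    $A(\x)$ of $E_k$.

    The entries of $L'$ are fixed words in these unitaries. Evaluate the same
    words at the matrices $Z^{(N)}_{ij}$ to obtain a uniformly bounded sequence
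    of real matrices $L_N=(\id,L'_N)$. Put $G_N=L_NL_N^*\succeq\id$ and
    \[
        A_N(\x) \ = \ G_N^{-1/2}\,L_N\,(X\otimes\id)\,L_N^*\,G_N^{-1/2}.
    \]
    Then $A_N(\1)=\id$, and the sequence $(A_N(\x))_N$ represents $A(\x)$. So the
    normalized trace of $A_N(\x)^r$ tends to the right-hand side of
    \eqref{eqn:tracial} along the ultrafilter. As the ultrafilter was arbitrary,
    it converges in the ordinary sense. All eigenvalues of $A_N(\x)$ lie in
    $[\min_ix_i,\max_ix_i]$, so the eigenvalue distributions converge. For
    positive $\x$ the logarithm is continuous on this interval, which gives the
    statement about determinants.
\end{proof}

Only the generators on the edges $\{j,j+1\}$ with $j\le d-2$ and on the edge
$\{k,d\}$ enter the realization. These edges form a tree $\Gamma$ on $[d]$, and
$\Gamma$ is a Dynkin diagram exactly when $(k-2)(d-k-2)<4$. Let $\FK$ be the real
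Fomin--Kirillov algebra, graded by degree in its generators $\eta_{ij}$. Let
$\FK_\Gamma$ be the subalgebra generated by the edges of $\Gamma$.

\begin{thm}[\cite{blm}]\label{thm:blm}
    If $\Gamma$ is a simply-laced Dynkin diagram of finite type, then
    $\FK_\Gamma$ is finite-dimensional.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
    Let $\D$ be the real algebra with generators $\xi_{ij}$ and relations
    \eqref{eqn:fk} and $\xi_{ij}^2=1$. It is nonzero, as it maps to the algebra
    $\M$ constructed above. We first show that the subalgebra $\D_\Gamma$
    generated by the edges of $\Gamma$ is finite-dimensional. By
    Lemma~\ref{lem:sum} there is a homomorphism
    \[
        \delta:\D\to(\D\rtimes S_d)\otimes\FK, \qquad
        \xi_{ij}\mapsto\xi_{ij}\otimes1+(i\,j)\otimes\eta_{ij},
    \]
    and it sends $\D_\Gamma$ into $(\D\rtimes S_d)\otimes\FK_\Gamma$.

    Let $z\in\D_\Gamma$. Write $z$ as a noncommutative polynomial in \emph{all}
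    the $\xi_{ij}$, of least possible degree $r$, and let $F$ be its part of
    degree $r$. For $g\in S_d$, let $F_g$ collect the monomials of $F$ whose
    transpositions multiply to $g$. The component of $\delta(z)$ of degree $r$ in
    the second factor is $\sum_g g\otimes F_g(\eta)$. It follows that
    $F(\eta)\in\FK_\Gamma$. By Theorem~\ref{thm:blm}, $\FK_\Gamma$ has a top
    degree $r_0$. If $r>r_0$, then $F(\eta)=0$, so $F$ lies in the homogeneous
    ideal defining $\FK$. The generators of this ideal evaluate to constants in
    $\D$. Hence $F(\xi)$ has an expression of degree less than $r$, contrary to
    the choice of $r$. Thus $r\le r_0$, and $\D_\Gamma$ is finite-dimensional.

    The image of $\D_\Gamma$ in $\M$ is a real $*$-algebra of some finite
    dimension $m\ge1$, with the inner product $\operatorname{Re}\tau(v^*w)$. Left
    multiplication turns $\sigma_1,\dots,\sigma_{d-2},u$ into real symmetric
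    matrices of order $m$ that satisfy the hypotheses of
    Proposition~\ref{prop:tree}. Proposition~\ref{prop:kirchhoff} then gives a
    real symmetric pencil of order $km$ with $A(\1)=\id$ and
    $\det A(\x)=(E_k(\x)/E_k(\1))^m$.
\end{proof}

For the last theorem we run Proposition~\ref{prop:kirchhoff} backwards. It turns
out that on six elements nothing more than quaternions can occur.

\begin{proof}[Proof of Theorem~\ref{thm:main3}]
    Let $p=\sum_{|B|=k}p_B\x^B$. Each Rayleigh difference of $p$ is a linear
    combination of products $\x^S\x^T$, where $S$ and $T$ are $(k-1)$-subsets of
    the remaining $d-2$ indices. For $p=E_k$, the identity
    $\binom{2r}r-\binom{2r}{r+1}=\frac1{r+1}\binom{2r}r$ shows that it equals
    \[
        E_{k-1}^2-E_kE_{k-2} \ = \ \sum_{S,T}\frac{\x^S\x^T}{|S\setminus T|+1}
    \]
    in those variables; compare~\cite{gw}. This Gram matrix is the integral over
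    $0<\theta<1$ of $(\theta^{|S\setminus T|})_{S,T}$, which is a principal
    submatrix of a tensor power of
    $\left[\begin{smallmatrix}1&\sqrt\theta\\ \sqrt\theta&1\end{smallmatrix}\right]$.
    So it is positive definite, and the Rayleigh differences of all nearby $p$
    have positive definite Gram matrices too. A real multiaffine polynomial with
    nonnegative Rayleigh differences is stable~\cite[Thm.~5.6]{branden07}. Hence
    every nearby $p$ is hyperbolic with respect to $\1$. Its coefficients are
    positive, so its polymatroid is $U_{k,d}$.

    Now let such a $p$ have a tracial determinantal representation, acting on a
    Hilbert space $\HH$. Then $A(\x)$ is invertible if and only if $p(\x)\ne0$.
    The $i$-th unit vector has one positive eigenvalue and $k-1$ zero
    eigenvalues. So $A_i=L_iL_i^*$, where $L_i:\HH_i\to\HH$ is a positive
    multiple of an isometry and $\HH_i\ne0$. Let $\x\ge0$ and $p(\x)>0$. For real
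    $\theta$, the operator $1+\theta L_i^*A(\x)^{-1}L_i$ is invertible exactly
    when $A(\x)+\theta A_i$ is, that is, when $p(\x)+\theta\,\partial_ip(\x)\ne0$.
    The positive invertible operator $L_i^*A(\x)^{-1}L_i$ therefore has a
    one-point spectrum, and
    \begin{equation}\label{eqn:scalar}
        L_i^*A(\x)^{-1}L_i \ = \ \partial_ip(\x)/p(\x).
    \end{equation}

    For a $k$-set $B$ put $L_B=(L_i:i\in B)$. Then $L_BL_B^*$ is invertible. By
    \eqref{eqn:scalar}, the orthogonal projection $L_B^*(L_BL_B^*)^{-1}L_B$ has
    identities as its diagonal blocks, so it is the identity. Thus $L_B$ is
    invertible. Let $K^B=L_B^{-1}(L_1,\dots,L_d)$. Applying \eqref{eqn:scalar} to
    the points $\x$ with support $B$ and comparing the coefficients of $1/x_i$
    gives
    \begin{equation}\label{eqn:ratio}
        (K^B_{ij})^*K^B_{ij} \ = \ p_{(B\setminus i)\cup j}\,/\,p_B
        \qquad\text{for } i\in B,\ j\notin B.
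    \end{equation}
    Moreover $K^B_{ij}$ is invertible, because $L_{(B\setminus i)\cup j}$ is. So
    $K^B_{ij}$ is \emph{conformal}, that is, a positive multiple of a unitary.

    Take $B=[k]$ and the block of $K^B$ with rows $1,2,3$ and columns
    $k+1,k+2,k+3$. Rescale these six variables and identify their spaces $\HH_i$
    by unitaries so that the block becomes
    \[
        \begin{bmatrix}1&1&1\\1&a_1&a_2\\1&c_1&c_2\end{bmatrix}.
    \]
    Its iterated Schur complements are entries of other matrices $K^{B'}$, so
    they are conformal. In particular this holds for
    \[
        a_j-1,\quad c_j-1,\quad c_j-a_j,\quad a_2-a_1,\quad c_2-c_1,\quad
        c_2-c_1a_1^{-1}a_2 .
    \]
    The first two show that $a_j$ and $c_j$ have scalar self-adjoint parts. Their
    skew-adjoint parts $P_j$ and $Q_j$ then have scalar squares. The next three
    show that the anticommutators $\{P_j,Q_j\}$, $\{P_1,P_2\}$ and $\{Q_1,Q_2\}$
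    are scalar. By the identity
    \[
        [\{x,y\},z]+[\{y,z\},x]+[\{z,x\},y] \ = \ 0,
    \]
    the remaining anticommutators $\{P_1,Q_2\}$ and $\{P_2,Q_1\}$ are central in
    the $C^*$-algebra generated by $a_1,a_2,c_1,c_2$. Pass to an irreducible
    representation of this algebra. The equations \eqref{eqn:ratio} for the block
    and its Schur complements persist, and all anticommutators become scalar.

    Suppose that $P_1,P_2,Q_1,Q_2$ are linearly independent over $\R$. Then they
    generate a Clifford algebra of dimension $16$. Since $c_2-c_1a_1^{-1}a_2$ is
    conformal, the self-adjoint part of $c_2^*c_1a_1^*a_2$ is scalar. But its
    component of degree four is $Q_2\wedge Q_1\wedge P_1\wedge P_2\ne0$, a
    contradiction. So the four operators lie in the span of at most three
    anticommuting square roots of $-1$. If there are three, their product is
    central and hence equal to $\pm1$. In every case, $a_1,a_2,c_1,c_2$ may be
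    regarded as quaternions.

    Consider the twenty coefficients $p_{I\cup\{4,\dots,k\}}$, where $I$ is a
    triple of the six chosen indices. By \eqref{eqn:ratio} they are, up to
    rescaling the six variables, fixed rational functions of the real coordinates
    of four quaternions. These functions are invariant under simultaneous
    conjugation, so we may take $a_1\in\C$ and $a_2\in\C+\R\mathbf{j}$. The
    twenty coefficients therefore range over a semialgebraic set of dimension at
    most $6+(2+3+4+4)=19$, and so satisfy a nontrivial polynomial equation.
\end{proof}

We close with what is left open. The proof of Theorem~\ref{thm:main2} works
whenever $\FK_\Gamma$ is finite-dimensional. The first cases it does not reach
are $(k,d)=(4,8)$, $(3,9)$ and $(6,9)$, where $\Gamma$ is an affine Dynkin
diagram. A conjecture in~\cite{blm} predicts that $\FK_\Gamma$ is
finite-dimensional in the first of these cases. For general $k$ and $d$, a single
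solution of the relations in Proposition~\ref{prop:tree} by symmetric matrices
would make a power of $E_k$ determinantal, and we do not know whether one exists.
If no power of $E_k$ is determinantal, then by Theorem~\ref{thm:main1} the reason
cannot be an inequality between normalized traces that holds in every dimension.

\begin{thebibliography}{99}

\bibitem{blm}
{\sc J.~Blasiak, R.~I. Liu, and K.~M\'esz\'aros}, {\em Subalgebras of the
Fomin--Kirillov algebra}, J. Algebraic Combin., 44 (2016), pp.~785--829.

\bibitem{branden07}
{\sc P.~Br\"and\'en}, {\em Polynomials with the half-plane property and matroid
theory}, Adv. Math., 216 (2007), pp.~302--320.

\bibitem{branden11}
{\sc P.~Br\"and\'en}, {\em Obstructions to determinantal representability}, Adv.
Math., 226 (2011), pp.~1202--1212.

\bibitem{branden14}
{\sc P.~Br\"and\'en}, {\em Hyperbolicity cones of elementary symmetric
polynomials are spectrahedral}, Optim. Lett., 8 (2014), pp.~1773--1782.

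\bibitem{choe}
{\sc Y.-B. Choe, J.~G. Oxley, A.~D. Sokal, and D.~G. Wagner}, {\em Homogeneous
multivariate polynomials with the half-plane property}, Adv. in Appl. Math., 32
(2004), pp.~88--187.

\bibitem{fk}
{\sc S.~Fomin and A.~N. Kirillov}, {\em Quadratic algebras, Dunkl elements, and
Schubert calculus}, in Advances in Geometry, Progr. Math. 172, Birkh\"auser,
1999, pp.~147--182.

\bibitem{fp}
{\sc S.~Fomin and C.~Procesi}, {\em Fibered quadratic Hopf algebras related to
Schubert calculus}, J. Algebra, 230 (2000), pp.~174--183.

\bibitem{gw}
{\sc W.~Gao and D.~G. Wagner}, {\em Highly symmetric matroids and the strong
Rayleigh property}. Preprint, 2014.

\bibitem{garding}
{\sc L.~G\r{a}rding}, {\em An inequality for hyperbolic polynomials}, J. Math.
Mech., 8 (1959), pp.~957--965.

\bibitem{hve}
{\sc I.~Heckenberger and L.~Vendramin}, {\em PBW deformations of a
Fomin--Kirillov algebra and other examples}, Algebr. Represent. Theory, 22
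(2019), pp.~1513--1532.

\bibitem{hv}
{\sc J.~W. Helton and V.~Vinnikov}, {\em Linear matrix inequality representation
of sets}, Comm. Pure Appl. Math., 60 (2007), pp.~654--674.

\bibitem{kummer}
{\sc M.~Kummer}, {\em Spectral linear matrix inequalities}, Adv. Math., 384
(2021), 107749.

\bibitem{kpv}
{\sc M.~Kummer, D.~Plaumann, and C.~Vinzant}, {\em Hyperbolic polynomials,
interlacers, and sums of squares}, Math. Program., 153 (2015), pp.~223--245.

\bibitem{maurer}
{\sc S.~B. Maurer}, {\em Matrix generalizations of some theorems on trees, cycles
and cocycles in graphs}, SIAM J. Appl. Math., 30 (1976), pp.~143--148.

\bibitem{ms}
{\sc A.~Milinski and H.-J. Schneider}, {\em Pointed indecomposable Hopf algebras
over Coxeter groups}, Contemp. Math., 267 (2000), pp.~215--236.

\bibitem{npt}
{\sc T.~Netzer, D.~Plaumann, and A.~Thom}, {\em Determinantal representations and
the Hermite matrix}, Michigan Math. J., 62 (2013), pp.~407--420.

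\bibitem{nt12}
{\sc T.~Netzer and A.~Thom}, {\em Polynomials with and without determinantal
representations}, Linear Algebra Appl., 437 (2012), pp.~1579--1595.

\bibitem{nt14}
{\sc T.~Netzer and A.~Thom}, {\em Hyperbolic polynomials and generalized Clifford
algebras}, Discrete Comput. Geom., 51 (2014), pp.~802--814.

\bibitem{openai}
{\sc OpenAI}, {\em A nonspectrahedral hyperbolicity cone}. Preprint,
\url{github.com/openai/math}, September 2026.

\bibitem{pvz}
{\sc R.~A. Pendavingh and S.~H.~M. van Zwam}, {\em Skew partial fields,
multilinear representations of matroids, and a matrix tree theorem}, Adv. in
Appl. Math., 50 (2013), pp.~201--227.

\bibitem{renegar}
{\sc J.~Renegar}, {\em Hyperbolic programs, and their derivative relaxations},
Found. Comput. Math., 6 (2006), pp.~59--79.

\bibitem{sanyal}
{\sc R.~Sanyal}, {\em On the derivative cones of polyhedral cones}, Adv. Geom.,
13 (2013), pp.~315--321.

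\bibitem{ssv}
{\sc R.~Sanyal, B.~Sturmfels, and C.~Vinzant}, {\em The entropic discriminant},
Adv. Math., 244 (2013), pp.~678--707.

\bibitem{saunderson}
{\sc J.~Saunderson}, {\em A spectrahedral representation of the first derivative
relaxation of the positive semidefinite cone}, Optim. Lett., 12 (2018),
pp.~1475--1486.

\bibitem{speicher}
{\sc R.~Speicher}, {\em A non-commutative central limit theorem}, Math. Z., 209
(1992), pp.~55--66.

\end{thebibliography}

\end{document}
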